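\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Scheduling Coflows with Immediate Dispatch for Minimizing the Total Weighted Completion Time in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous parallel network joins $N$ input ports to $N$ output ports through $m$ network cores of different speeds. Earlier approximation algorithms for the total weighted completion time of coflows in such a network assign flows to cores offline. This paper studies immediate dispatch: a coflow and its flow sizes become known at its release time, each flow must then be assigned to one core for good, and transmission is preemptive. Let $\Delta$ bound the ratio of the largest speed to the smallest. For divisible coflows, the optimal competitive ratio, in the worst case over the number of cores and their speeds, is shown to be
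\[
\Theta\left(\min\left\{\sqrt{\log N},\ \Delta+\log\log N\right\}\right).
\]
It is therefore $\Theta(\log\log N)$ for identical cores and $\Theta(\sqrt{\log N})$ for arbitrary speeds, although both cases have constant-factor offline approximations. The algorithm is deterministic and runs in polynomial time. The lower bounds hold for randomized algorithms, unit weights and unit flows. For any fixed speeds and sufficiently large $N$, dispatching every flow to the fastest core is optimal up to an absolute constant. For indivisible coflows, the optimal ratio lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Data-parallel applications alternate between local computation and the exchange of intermediate data. A communication stage ends only when its last flow arrives, so the network of a data center should schedule the flows of a stage together. Such a set of flows is called a coflow~\cite{CS12}. As a data center grows, it often operates several generations of switching equipment side by side. The result is a heterogeneous parallel network, in which each flow travels through one of several network cores of different speeds~\cite{HXN20}.

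Chen~\cite{Chen22} posed the problem of minimizing the total weighted completion time in these networks. The problem has two versions. The flows of a \emph{divisible} coflow may use different cores, whereas the flows of an \emph{indivisible} coflow must use the same core. In both versions, the algorithms of~\cite{Chen22} solve a linear program over all coflows, including those not yet released. A dispatcher that hands arriving traffic to the queues of the cores has no such information. It has to choose a core for each flow on arrival, a requirement known as \emph{immediate dispatch}.

This paper determines the cost of that requirement for divisible coflows. Results on machine scheduling suggest that the cost should be a constant. We show that it is not, and that heterogeneity increases it exponentially. The right core for a flow depends on when its coflow ought to finish, and later arrivals at any of the coflow's ports can change that time.

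\subsection{Related Work}
For a single core, Qiu \textit{et al.}~\cite{QSZ15} gave the first constant-factor approximation. Ratios of $4$ without release times and $5$ with release times were obtained in~\cite{AKPY20,SG18}; see~\cite{RS25,CFK26} for later improvements. Khuller \textit{et al.}~\cite{KLSSV19} gave a constant-competitive online algorithm. For identical cores, Chen~\cite{Chen22b} obtained an offline ratio of $6-2/m$ for divisible coflows. For heterogeneous cores, Huang \textit{et al.}~\cite{HXN20} gave an $O(m)$-approximation for one coflow. Chen~\cite{Chen22} gave ratios of $O(\log m/\log\log m)$ and $O(m(\log m/\log\log m)^2)$ for divisible and indivisible coflows, respectively, and recently a constant ratio for the former~\cite{Chen26}. These guarantees for multiple cores are all offline.

When each job uses a single machine, immediate dispatch admits a constant competitive ratio for the total weighted completion time, even on unrelated machines~\cite{GMUX20}. For the makespan, constant ratios are known on related machines~\cite{AAFPW97} and for flows on identical cores~\cite{FASDS25}. Online vector scheduling, the makespan counterpart of the indivisible problem, has competitive ratio $\Theta(\log d/\log\log d)$ in dimension $d$~\cite{IKKP15}. Logarithmic lower bounds for group completion times are also known when sizes are hidden~\cite{LLM25}. In this paper all sizes are known on release.

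\subsection{Our Contributions}
All results concern the total weighted completion time with arbitrary release times, preemptive transmission and immediate dispatch. The algorithms are deterministic and run in polynomial time. The lower bounds apply to randomized algorithms with unlimited running time.
\begin{itemize}
\item For divisible coflows, we give an $O(\min\{\sqrt{\log N},\Delta+\log\log N\})$-competitive algorithm for any number of cores whose speeds differ by a factor of at most $\Delta$.
\item This bound is tight for all $N$ and $\Delta$, in the worst case over the cores. Networks with two speeds force $\Omega(\min\{\sqrt{\log N},\Delta\})$, and networks with identical cores force $\Omega(\log\log N)$.
\item For any fixed speeds and sufficiently large $N$, the optimal ratio for divisible coflows is proportional to the total speed divided by the largest speed.
\item For indivisible coflows, we give an $O(\log N)$-competitive algorithm and a worst-case lower bound of $\Omega(\log N/\log\log N)$.
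\end{itemize}

The algorithms use several known tools: geometric rounds~\cite{HSSW97,KLSSV19}, exponential prices~\cite{AAP93}, groups of machines whose total speeds grow geometrically~\cite{IKPS18}, and local-ratio charging~\cite{BE85}. Prices alone lose a factor of $\log N$. To do better, we treat the completion time suggested by the prices as an estimate that may be too small, and choose cores that remain suitable if it later grows. The lower bound for two speeds uses random halving in the manner of Azar \textit{et al.}~\cite{ANR95}. The lower bound for identical cores uses a fingerprint argument of the kind introduced by Kleitman and Winston~\cite{KW82}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and reduces scheduling to dispatching. Sections~\ref{sec:indiv} and~\ref{sec:div} give the algorithms for indivisible and divisible coflows. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:results} combines and discusses the results, and Section~\ref{sec:conclusion} concludes.

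\section{Notation and Preliminaries}\label{sec:prelim}
The network has $N\geq4$ input ports, $N$ output ports and $m$ cores with speeds $s_1\geq\dots\geq s_m>0$, where $s_1/s_m\leq\Delta$. We write $s(M)$ for the total speed of a set $M$ of cores and $S$ for the total speed of all cores. A \emph{link} is a pair $(v,k)$ of a port and a core.

A coflow $f$ has a release time $r_f\geq0$, a weight $w_f>0$ and a nonzero $N\times N$ demand matrix. Each positive entry is a flow $e$ of size $d_e$. If a flow from input $i$ to output $j$ is assigned to core $k$, it uses the links $(i,k)$ and $(j,k)$ simultaneously, and its \emph{transmission time} is $d_e/s_k$. The rates of the flows on a link $(v,k)$ sum to at most $s_k$ at any time. A flow may be preempted but may not change its core. The completion time $C_f$ is the time at which the last flow of $f$ finishes, and the cost of a schedule is $\sum_f w_fC_f$. The \emph{load} of a set of flows or coflows on a link is the total transmission time of those flows that use the link.

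An immediate-dispatch algorithm knows $N$ and the speeds. It learns $f$ at time $r_f$ and must assign all flows of $f$ at that time. It is \emph{$c$-competitive} if, on every fixed instance, its expected cost is at most $c\cdot\OPT$. Here $\OPT=\sum_f w_fC_f^*$ is the cost of an optimal offline schedule for the same version of the problem. Our algorithms handle simultaneous releases in any order. Let $p_f=\max_{e\in f}d_e/s_1$. Both $p_f$ and $r_f$ are at most $C_f^*$.

Logarithms have base two unless indicated, and $w(F)$ is the total weight of a set $F$ of coflows. A \emph{scale} is a number $2^i$ with $i\in\mathbb{Z}$. The scales not exceeding $x$ sum to at most $2x$. Hence, for any positive numbers $x_f$,
\begin{equation}\label{eq:scales}
\sum_{\text{scales }t}t\cdot w(\{f:x_f>t\})\leq2\sum_f w_fx_f.
\end{equation}

Given an assignment of flows to cores, a \emph{certificate} is a family of positive numbers $D_f$ such that, for every $t>0$, the coflows with $D_f\leq t$ have load at most $t$ on every link. The next lemma is a standard doubling argument~\cite{HSSW97,KLSSV19}. It allows the certificate to be chosen in hindsight.

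\begin{lem}\label{lem:transmit}
There is a polynomial-time online rule for transmitting the assigned flows whose cost is at most $32\sum_f w_f(D_f+r_f)$ for every certificate $D$.
\end{lem}
\begin{proof}
Let $L_{\lambda f}$ be the load of $f$ on link $\lambda$. For each scale $t$, solve the following linear program over the coflows released by time $t$:
\[
\min\sum_f w_fz_f\quad\text{s.t.}\quad\sum_f L_{\lambda f}(1-z_f)\leq t\ \ \forall\lambda,\qquad 0\leq z_f\leq1\ \ \forall f.
\]
Let $B_t=\{f:z_f\leq1/2\}$. This set has load at most $2t$ on every link, and it is empty for all sufficiently small $t$. During $[4t,8t)$, each core transmits at full speed a maximal matching of its unfinished flows from $B_t$. Until such a flow finishes, one of its two links is busy. Thus all of $B_t$ is complete by time $8t$.

Setting $z_f=0$ when $D_f+r_f\leq t$ and $z_f=1$ otherwise is feasible. So the coflows outside $B_t$, released or not, have weight at most $2w(\{f:D_f+r_f>t\})$. Let $t_f$ be the least scale $t$ with $f\in B_t$. By~\eqref{eq:scales},
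\[
\sum_f w_ft_f=\sum_t t\cdot w(\{f:t_f>t\})\leq4\sum_f w_f(D_f+r_f).
\]
The lemma follows from $C_f\leq8t_f$.
\end{proof}

Both dispatching algorithms below transmit by this rule.

\section{Online Algorithm for Indivisible Coflow Scheduling}\label{sec:indiv}
This section gives a pricing procedure, in a form that Section~\ref{sec:div} will reuse. Let
\[
\Lambda=8N^3,\qquad R=28+24\lceil\log N\rceil\leq28N.
\]
Fix a family of disjoint sets of cores, called \emph{pools}. For each coflow $f$ and scale $\tau\geq p_f$, the procedure receives a nonempty list of \emph{plans}. A plan sends every flow $e$ of $f$ to a pool $P_e$. The \emph{share} and the \emph{rank} of $e$ in this plan are
\[
a_e=\frac{d_e}{\tau\,s(P_e)},\qquad q_e=\left\lfloor\log_\Lambda\frac{w_f}{a_e}\right\rfloor .
\]
A \emph{market} is a tuple $u=(\tau,v,P,q)$ of a scale, a port, a pool and an integer. The \emph{demand} $a_u$ of a plan at scale $\tau$ is the total share of its flows that have port $v$, pool $P$ and rank $q$. We require the following property of the lists.
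\begin{itemize}
\item[(P)] For every scale $\tau$, each coflow with $C_f^*\leq\tau$ has a \emph{reference plan} in its list, and the reference plans have total demand at most $4$ in every market.
\end{itemize}
For indivisible coflows, each core is a pool, and the $k$-th plan sends the whole coflow to core $k$. The optimal assignment provides the reference plans.

Market $u=(\tau,v,P,q)$ has a unit price $\pi_u$, initially $\pi_u^0=\Lambda^{q-1}$. The price of a plan is $\sum_u a_u\pi_u$. A coflow has at most $N^2$ flows, each flow belongs to two markets, and $a_e\Lambda^{q_e-1}\leq w_f/\Lambda$. Therefore every plan of $f$ satisfies
\begin{equation}\label{eq:base}
\sum_u a_u\pi_u^0\leq\frac{2N^2}{\Lambda}w_f\leq\frac{w_f}{4}.
\end{equation}

Algorithm~\ref{alg:price} chooses a plan and a scale $\tau_f$, called the \emph{estimate} of $f$. By~\eqref{eq:base}, it stops at the latest when $\tau$ exceeds both $\sum_{e\in f}d_e/s_m$ and all earlier estimates. Hence it examines polynomially many scales.

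\begin{algorithm}[ht]
\caption{price-driven-estimation}\label{alg:price}
\begin{algorithmic}[1]
\REQUIRE an arriving coflow $f$
\FOR{every scale $\tau\geq p_f$ in increasing order}
  \STATE among the plans at scale $\tau$ with all demands at most $4$, find a cheapest one
  \IF{this plan exists and its price is at most $w_f$}
    \STATE $\pi_u\leftarrow\pi_u(1+a_u/4)$ for every market $u$ of the plan
    \STATE return the plan and $\tau_f=\tau$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:market}
The chosen plans have total demand at most $R$ in every market.
\end{lem}
\begin{proof}
Consider the last chosen plan with positive demand in $u=(\tau,v,P,q)$, and let $y$ be the total demand before it. Since $1+x\geq2^x$ on $[0,1]$, the unit price at that moment is at least $\Lambda^{q-1}2^{y/4}$. A flow $e$ of this plan in market $u$ satisfies $a_e\pi_u\leq w_f<a_e\Lambda^{q+1}$. Hence $y<8\log\Lambda$. The last plan adds at most $4$.
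\end{proof}

\begin{lem}\label{lem:estimate}
If property (P) holds, then $\sum_f w_f\tau_f\leq8\,\OPT$.
\end{lem}
\begin{proof}
Fix a scale $\tau$. Let $F_\tau$ be the set of coflows for which $\tau$ is examined, and let $F'_\tau=\{f\in F_\tau:\tau_f>\tau\}$. Charge each coflow in $F'_\tau$ its weight. Charge each other coflow in $F_\tau$ the price of its chosen plan, and let $\Pi$ be the sum of these prices. If $\bar\pi_u$ denotes the final unit price, the update rule gives $\Pi=4\sum_u(\bar\pi_u-\pi_u^0)$, summed over the markets of scale $\tau$.

No coflow is charged more than its weight. A coflow with $C_f^*\leq\tau$ is also charged no more than the price of its reference plan, because that plan is a candidate in line~2. Prices only increase. By (P) and~\eqref{eq:base}, the charges of these coflows therefore sum to at most
\[
\frac{w(F_\tau)}4+4\sum_u(\bar\pi_u-\pi_u^0)=\frac{w(F_\tau)}4+\Pi.
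\]
All charges sum to $w(F'_\tau)+\Pi$, so
\[
w(F'_\tau)\leq w(\{f:C_f^*>\tau\})+\frac{w(F_\tau)}4.
\]
Multiply by $\tau$ and sum over all scales. If $\tau_f^0$ is the first scale examined for $f$, we obtain
\[
\sum_f w_f(\tau_f-\tau_f^0)\leq2\,\OPT+\frac12\sum_f w_f\tau_f.
\]
Since $\tau_f^0<2p_f\leq2C_f^*$, the lemma follows.
\end{proof}

Lemma~\ref{lem:market} bounds each rank separately, and a link may carry arbitrarily many ranks. The next lemma shows that the low ranks can be postponed at little cost. From now on, the estimate of a flow is that of its coflow, and its pool, share and rank refer to the chosen plan.

\begin{lem}\label{lem:tail}
Suppose that every flow is assigned to a core in its pool. Suppose also that, for all $\tau$ and $q$, the flows with estimate $\tau$ and rank $q$ have load at most $\beta\tau$ on every link. Then there are numbers $J_f\geq3$ such that
\begin{enumerate}
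\item[(a)] for every $t>0$, the coflows with $\beta J_f^2\tau_f\leq t$ have load at most $2t$ on every link;
\item[(b)] $\sum_f w_f\tau_f(J_f^2-9)\leq\frac8N\sum_f w_f\tau_f$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a scale $\tau$ and a link $\lambda=(v,k)$. Arrange the flows on $\lambda$ with estimate $\tau$ in non-increasing order of rank. Represent them by consecutive half-open intervals starting at $0$, where flow $e$ has length $d_e/(s_k\beta\tau)$. Each rank occupies an interval of length at most one. Let $x_{e\lambda}$ be the right endpoint of the interval of $e$. Define $J_f$ as the maximum of $3$ and all values $x_{e\lambda}$ with $e\in f$.

(a) The flows in question with estimate $\tau$ lie within $[0,\sqrt{t/(\beta\tau)}]$, so their load is at most $\sqrt{t\beta\tau}$. There are none unless $9\beta\tau\leq t$. Summing over $\tau$ gives at most $(t/3)/(1-2^{-1/2})<2t$.

(b) Fix $\tau$ and $\lambda$ again. On the interval of a flow $e$ of coflow $f(e)$, let $\delta(x)$ be $w_{f(e)}$ divided by the length of the interval. Elsewhere let $\delta(x)=0$. All flows on $\lambda$ have the same pool, so their lengths are proportional to their shares. Thus, for a common constant $\kappa$, we have $\kappa\Lambda^q\leq\delta(x)<\kappa\Lambda^{q+1}$ on flows of rank $q$. The rank drops by at least one over every unit of distance. Consequently $\delta(x+n)\leq\Lambda^{1-n}\delta(x)$ for $x\geq0$ and integers $n\geq1$. Each interval has length at most one, and so
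\[
\sum_{e:\,x_{e\lambda}>3}w_{f(e)}x_{e\lambda}^2
\leq\int_2^\infty(x+1)^2\delta(x)\,dx
\leq\sum_{n\geq2}(n+2)^2\Lambda^{1-n}\int_0^1\delta(x)\,dx
\leq\frac{32}{\Lambda}\sum_e w_{f(e)}.
\]
Now sum over all links. Each coflow appears at most $2N^2$ times on the right, and $64N^2/\Lambda=8/N$. Multiplying by $\tau$ and summing over the scales proves (b).
\end{proof}

These lemmas yield the bound for indivisible coflows.

\begin{thm}\label{thm:indiv}
Dispatching each indivisible coflow to the core chosen by price-driven-estimation is $O(\log N)$-competitive, for any number of cores and any speeds.
\end{thm}
\begin{proof}
The pools are single cores, so Lemma~\ref{lem:market} allows $\beta=R$ in Lemma~\ref{lem:tail}. By part (a), $D_f=2RJ_f^2\tau_f$ is a certificate. Part (b) and Lemma~\ref{lem:estimate} give $\sum_f w_fD_f=O(R)\,\OPT$. Apply Lemma~\ref{lem:transmit}.
\end{proof}

\section{Online Algorithm for Divisible Coflow Scheduling}\label{sec:div}
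We first form the pools. Let $M_0=\{1\}$. Given $M_0,\dots,M_g$, let $M_{g+1}$ be the shortest run of the next cores whose total speed is at least $s(M_0\cup\dots\cup M_g)$. If no such run exists, $M_g$ is the last pool and the remaining cores are not used. For $T\geq d/s_1$, let $M(d,T)$ be the last pool in which every core has speed at least $d/T$.

\begin{lem}\label{lem:pool}
Fix a port $v$, a pool $M_g$ and a time $t$. Consider flows at $v$ that the optimal schedule completes by time $t$, each satisfying $M(d_e,T_e)=M_g$ for some $T_e\geq t$. Their total size is at most $4t\,s(M_g)$.
\end{lem}
\begin{proof}
Let $U$ be the set of cores that precede the last core of $M_{g+1}$, or the set of all cores if $M_g$ is the last pool. The optimal schedule sends each of these flows through a core of speed at least $d_e/t\geq d_e/T_e$. Such a core belongs to $U$. By construction, $s(U)\leq2s(M_0\cup\dots\cup M_g)\leq4s(M_g)$.
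\end{proof}

The algorithm has two parameters: a power of two $\rho\geq2$ and an integer $h\geq1$, with $\rho^{h+1}\geq R$. At scale $\tau$, a coflow has a single plan, which sends each flow $e$ to the pool $M(d_e,\rho^h\tau)$. Lemma~\ref{lem:pool} with $t=\tau$ gives property (P). Put
\[
\mu=\min\{\rho^h,\Delta\}.
\]
By the choice of the pool and because $\tau_f\geq p_f$, a flow of $f$ has transmission time at most $\mu\tau_f$ on every core of its pool.

The \emph{targets} of $f$ are the scales $\rho\tau_f,\rho^2\tau_f,\dots,\rho^h\tau_f$. For each scale $T$, the algorithm maintains a set $A_T$ of coflows, initially empty. A coflow joins the sets of all its targets on arrival and may be removed from them later. Removal is only bookkeeping and changes no assignment. We use the following quantities.
\begin{itemize}
\item $V_f(v,P)$ is the total size of the flows of $f$ with port $v$ and pool $P$.
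\item $X_T(v,k)$ is the load on link $(v,k)$ of the assigned flows of the current members of $A_T$.
\item $Y_{\tau,q}(v,k)$ is the load on link $(v,k)$ of the assigned flows with estimate $\tau$ and rank $q$.
\end{itemize}
In Algorithm~\ref{alg:flow}, lines 2--8 keep each set $A_T$ small on average over the cores of a pool. Lines 9--11 choose a core that is lightly loaded with respect to all targets at once.

\begin{algorithm}[ht]
\caption{target-driven-dispatch}\label{alg:flow}
\begin{algorithmic}[1]
\REQUIRE an arriving coflow $f$
\STATE run price-driven-estimation to obtain $\tau_f$ and the pools and ranks of the flows
\FOR{every target $T$ of $f$}
  \STATE add $f$ to $A_T$ with credit $w_f$ (a separate credit for each target)
  \WHILE{some port $v$ and pool $P$ satisfy $\sum_{f'\in A_T}V_{f'}(v,P)>8T\,s(P)$}
    \STATE decrease the credit of each $f'\in A_T$ at rate $V_{f'}(v,P)$ until some credit is zero
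    \STATE remove from $A_T$ the coflows whose credit is zero
  \ENDWHILE
\ENDFOR
\FOR{every flow $e$ of $f$, with ports $i$ and $j$}
  \STATE assign $e$ to a core $k\in P_e$ that minimizes
  \[
  \sum_{v\in\{i,j\}}\left(\frac{Y_{\tau_f,q_e}(v,k)}{R\tau_f}+\sum_{\text{targets $T$ of $f$}}\frac{X_T(v,k)}{8T}\right)
  \]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:loads}
Let $\alpha=16(h+1)+\mu/\rho$ and $\beta=2(h+1)R+\mu$. At all times and on every link, $X_T\leq\alpha T$ and $Y_{\tau,q}\leq\beta\tau$.
\end{lem}
\begin{proof}
Average the expression in line~10 over $k\in P_e$ with weights $s_k/s(P_e)$. The average of $Y_{\tau_f,q_e}(v,k)$ is at most $R\tau_f$ by Lemma~\ref{lem:market}. The average of $X_T(v,k)$ is at most $8T$ because the loop in line~4 has ended. So the minimum is at most $2(h+1)$.

Just before $e$ is assigned, both of its links therefore have $Y_{\tau_f,q_e}\leq2(h+1)R\tau_f$, and $X_T\leq16(h+1)T$ for every target $T$ of $f$. The flow adds at most $\mu\tau_f$, which is at most $\mu T/\rho$ for each such $T$. These loads increase in no other way.
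\end{proof}

After the last arrival, call $f$ \emph{retained} if it still belongs to some $A_T$, and let $T_f$ be the least such $T$. Otherwise call $f$ \emph{dropped}, and let $T_f=\rho^{h+1}\tau_f$.

\begin{lem}\label{lem:targets}
We have $\sum_f w_fT_f\leq12\rho\,\OPT$.
\end{lem}
\begin{proof}
Fix $T$. Every member $f$ of $A_T$ has $\rho^h\tau_f\geq T$. By Lemma~\ref{lem:pool}, the members with $C_f^*\leq T$ contribute at most $4T\,s(P)$ to the sum in line~4. Hence at least half of the credit spent in line~5 belongs to coflows with $C_f^*>T$. A removed coflow has spent all its credit. The coflows removed from $A_T$ thus have total weight at most $2w(\{f:C_f^*>T\})$.

For every $f$, either $T_f=\rho\tau_f$ or $f$ was removed from $A_{T_f/\rho}$. Lemma~\ref{lem:estimate} and~\eqref{eq:scales} now give
\[
\sum_f w_fT_f\leq\rho\sum_f w_f\tau_f+2\rho\sum_T T\cdot w(\{f:C_f^*>T\})\leq12\rho\,\OPT.\qedhere
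\]
\end{proof}

\begin{lem}\label{lem:certificate}
The assignment found by target-driven-dispatch has a certificate with $\sum_f w_fD_f=O(h\rho+\mu)\,\OPT$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:loads}, Lemma~\ref{lem:tail} applies with the stated $\beta$. Set
\[
D_f=\begin{cases}4\alpha T_f&\text{if $f$ is retained,}\\ 4\beta J_f^2\tau_f&\text{if $f$ is dropped.}\end{cases}
\]
Fix a link and a number $t>0$. The retained coflows with $D_f\leq t$ have load at most $\sum_{T\leq t/(4\alpha)}\alpha T\leq t/2$. By Lemma~\ref{lem:tail}(a), the dropped ones also have load at most $t/2$. So $D$ is a certificate.

By Lemma~\ref{lem:targets}, the retained coflows contribute at most $48\alpha\rho\,\OPT=O(h\rho+\mu)\,\OPT$. A dropped coflow has $R\tau_f\leq T_f$, and hence $\beta\tau_f\leq2(h+1)T_f+\mu\tau_f$. Lemma~\ref{lem:tail}(b) then gives
\[
\sum_{f\text{ dropped}}w_f\beta J_f^2\tau_f
\leq18(h+1)\sum_f w_fT_f+\left(9\mu+\frac{8\beta}{N}\right)\sum_f w_f\tau_f.
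\]
Since $R\leq28N$, we have $\beta/N\leq56(h+1)+\mu$. By Lemmas~\ref{lem:estimate} and~\ref{lem:targets}, the right side is $O(h\rho+\mu)\,\OPT$.
\end{proof}

Two choices of the parameters give the main upper bound.

\begin{thm}\label{thm:div}
With suitable parameters, target-driven-dispatch is a deterministic polynomial-time algorithm for divisible coflows with competitive ratio $O(\min\{\sqrt{\log N},\Delta+\log\log N\})$, for any number of cores.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:transmit} and~\ref{lem:certificate}, the ratio is $O(h\rho+\min\{\rho^h,\Delta\})$. If $h=1$ and $\rho$ is the least power of two that is at least $\sqrt R$, this is $O(\sqrt{\log N})$. If $\rho=2$ and $h=\lceil\log R\rceil$, it is $O(\log\log N+\Delta)$. The algorithm uses the better choice. Each pass through line~5 is followed by a removal, so there are at most $h$ passes per coflow in total. The running time is therefore polynomial.
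\end{proof}

\section{Lower Bounds for Immediate Dispatch}\label{sec:lower}
In this section all weights and flow sizes are one. Every flow goes from some input $z$ to the output with the same index, and we call it a flow \emph{on port $z$}. Each proof describes a random instance and bounds the ratio between the expected cost of an arbitrary deterministic algorithm and $\E[\OPT]$. By Yao's principle, the bound also holds for randomized algorithms. Ports beyond those needed are left unused.

\subsection{Divisible Coflows on Cores of Two Speeds}
In each round of the following instance, almost all coflows belong on the fast core. The one that belongs on a slow core can be recognized only later.

\begin{thm}\label{thm:two}
Let $K$ be a power of two and $N\geq2^{5K^2}$. On one core of speed $1$ and $4K^2$ cores of speed $1/K$, every randomized immediate-dispatch algorithm for divisible coflows has competitive ratio at least $K/10$.
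\end{thm}
\begin{proof}
Let $K=2^\kappa$ and $n=4K^2$. The ports are the binary strings of length $n+\kappa$. Choose a port $x$ uniformly at random. Round $i=0,\dots,n-1$ takes place at time $i/n$ and releases one coflow for each $y\in\{0,1\}^\kappa$. This coflow has a flow on every port with prefix $x_1\cdots x_iy$. The $K$ coflows of a round use disjoint sets of ports. Call the one that uses port $x$ \emph{special}.

An offline schedule gives each special coflow its own slow core and completes it by time $K+1$. The \emph{depth} of any other coflow $(i,y)$ is the least $j$ with $y_j\neq x_{i+j}$. Each round has $K/2^j$ coflows of depth $j$, for $1\leq j\leq\kappa$. Every port of such a coflow first differs from $x$ in position $i+j$. Hence two coflows of the same depth share no port, and the fast core can transmit all coflows of depth $j$ during $[j,j+1]$. It follows that
\[
\OPT\leq n\Bigl(K+1+K\sum_{j\geq1}(j+1)2^{-j}\Bigr)\leq5Kn.
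\]

Now let $Z$ be the number of special coflows that the algorithm assigns entirely to the fast core. They all use the same link, so the expected cost is at least $\E[Z^2]/2\geq(\E Z)^2/2$.

The input up to round $i$ depends only on $x_1,\dots,x_i$. Given the assignments of round $i$, the special coflow is therefore uniform among the $K$ coflows of that round. So the expected number of coflows with a flow on a slow core is $K(n-\E Z)$, and each of them costs at least $K$.

If $\E Z\leq n/2$, the second bound is at least $K^2n/2$. Otherwise the first is at least $n^2/8=K^2n/2$. Dividing by $5Kn$ proves the theorem.
\end{proof}

\subsection{Divisible Coflows on Any Given Cores}
The next bound applies in particular to identical cores. Each coflow has a hidden type that determines when it ought to finish. The algorithm cannot keep all types balanced at all ports.

\begin{thm}\label{thm:any}
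Fix any speeds and an integer $1\leq b\leq S/s_1$. Let $u=m16^b$ and $n=u^4$, and suppose that $N\geq18(n+3)(3b)^n$. Then every randomized immediate-dispatch algorithm for divisible coflows has competitive ratio at least $b/192$.
\end{thm}
\begin{proof}
Scale the speeds so that $S=1$. Divide the cores into $b$ \emph{bundles} by adding each core to a bundle of least current speed. Every bundle then has total speed at most $1/b+s_1\leq2/b$.

\emph{The instance.} For $\ell=1,\dots,2b$, let $c_\ell=m2^\ell$. Coflow $i=1,\dots,n$ is released at time $i/n$. It has an independent hidden type $\theta_i\in\{1,\dots,2b\}$, with
\[
\Pr[\theta_i=\ell]=\frac{2^{-\ell}}{1-4^{-b}}\in[2^{-\ell},2^{1-\ell}].
\]
A port is \emph{open} if, for every $\ell$, fewer than $c_\ell$ coflows of type $\ell$ have used it so far. At step $i$, every port tosses a fair coin. Coflow $i$ has a flow on each open port whose coin shows heads. It is omitted if there is no such port. The flows of coflow $i$ and their assignment are independent of $\theta_i$.

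\emph{The offline cost.} The cores can transmit $j$ flows of a port within time $j+m$, because $\sum_k\lfloor s_k(j+m)\rfloor\geq j$. Starting at time $1$, give the earliest finishing slots at each port to the lowest types. A port has at most $2c_\ell$ flows of type at most $\ell$. Thus a coflow of type $\ell$ finishes by time $1+2c_\ell+m\leq3c_\ell$, and
\begin{equation}\label{eq:opt}
\E[\OPT]\leq n\sum_{\ell=1}^{2b}2^{1-\ell}\cdot3c_\ell=12bmn.
\end{equation}

\emph{Guesses.} For a set $I\subseteq\{1,\dots,n\}$, define sets of ports $U_0(I)\supseteq U_1(I)\supseteq\cdots$ as follows. The set $U_0(I)$ contains all ports. Let $B_i(I)$ be the bundle that receives the most flows of coflow $i$ on ports of $U_{i-1}(I)$, with ties broken by index.
\begin{itemize}
\item If $i\in I$, then $U_i(I)$ consists of the ports of $U_{i-1}(I)$ on which coflow $i$ has a flow assigned to $B_i(I)$.
\item If $i\notin I$, then $U_i(I)$ consists of the ports of $U_{i-1}(I)$ on which coflow $i$ has no flow.
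\end{itemize}
Both $U_{i-1}(I)$ and $B_i(I)$ depend on $I$ only through its elements smaller than $i$.

For every set $Q$ of $b$ types, fix a bijection $\phi_Q$ from the bundles to $Q$. A \emph{fingerprint} is a tuple $(I_Q)_Q$ of subsets of $\{1,\dots,n\}$, each of size less than $2m4^b$. There are at most $4^b$ sets $Q$. So a fingerprint has at most $2u$ elements in total, and there are at most $(n+1)^{2u}$ fingerprints. The \emph{guesses} of a fingerprint at step $i$ form the set
\[
G_i=\{\phi_Q(B_i(I_Q)):Q\}.
\]
This set meets every set of $b$ types, and hence $|G_i|>b$.

\emph{Two likely events.} Let $\mathcal E_1$ be the following event: for all $i$ and $I$ with $|U_{i-1}(I)|\geq18(n+3)$, heads and tails each occur on at least a third of $U_{i-1}(I)$ at step $i$. There are fewer than $2^n$ sets to consider, and each is determined before the coins of its step are tossed. By Hoeffding's inequality, $\mathcal E_1$ fails with probability at most $2^{n+1}e^{-n-3}<1/4$.

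Let $\mathcal E_2$ be the event that every fingerprint satisfies
\begin{equation}\label{eq:guess}
\sum_{i=1}^n c_{\theta_i}\mathbf 1[\theta_i\in G_i]\geq\frac{bmn}{2}.
\end{equation}
For a fixed fingerprint, $G_i$ is determined by the coins up to step $i$ and the types before step $i$. Conditioned on these, the $i$-th term has expectation at least $bm$, and it lies in $[0,m4^b]$. By the Azuma--Hoeffding inequality, \eqref{eq:guess} fails with probability at most $\exp(-n/(2\cdot16^b))\leq\exp(-u^3/2)$. Since $u\geq16$, the event $\mathcal E_2$ fails with probability at most $(u^4+1)^{2u}\exp(-u^3/2)<1/4$.

\emph{The online cost.} Suppose that both events occur, and consider the final schedule of the algorithm. Call a coflow of type $\ell$ \emph{early} if it finishes before time $bc_\ell/2$. By the bound on bundle speeds, no port has $c_\ell$ early coflows of type $\ell$ on the same bundle.

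For each $Q$, construct $I_Q$ by scanning $i=1,\dots,n$. Insert $i$ exactly when coflow $i$ is early and $\theta_i=\phi_Q(B_i(I_Q))$. We claim that, after step $i$, the set $U_i(I_Q)$ has at least $N/(3b)^i$ ports and all of them are open.

The claim is clear for $i=0$. If it holds after step $i-1$, then $\mathcal E_1$ and the choice of $B_i(I_Q)$ give the size bound after step $i$. Among the first $i$ coflows, a port of $U_i(I_Q)$ carries exactly those in $I_Q$. Those of type $\ell$ are early, and at this port they all use the bundle $\phi_Q^{-1}(\ell)$. Hence there are fewer than $c_\ell$ of them, and the port is open. This proves the claim.

The same count gives $|I_Q|<\sum_\ell c_\ell<2m4^b$. So $(I_Q)_Q$ is a fingerprint and satisfies~\eqref{eq:guess}. Every early coflow with $\theta_i\in G_i$ belongs to some $I_Q$. The early coflows therefore contribute at most $2u\cdot m4^b\leq2u^2\leq bmn/4$ to~\eqref{eq:guess}. The other coflows contribute at least $bmn/4$, and so they cost at least $b^2mn/8$.

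Both events occur with probability at least $1/2$. Thus the expected cost is at least $b^2mn/16$, and~\eqref{eq:opt} completes the proof.
\end{proof}

\subsection{Indivisible Coflows}
Here we use one port for each small set of coflows, as is usual in lower bounds for vector scheduling~\cite{IKKP15}.

\begin{thm}\label{thm:indivlower}
Let $m$ be even and $N\geq(16m^4)^{m/2}$. On $m$ identical cores, every randomized immediate-dispatch algorithm for indivisible coflows has competitive ratio at least $m/24$.
\end{thm}
\begin{proof}
Take unit speeds and $n=16m^4$. Coflow $i=1,\dots,n$ is released at time $i/n$ and has an independent, uniform, hidden color in $\{1,\dots,m\}$. The ports are the nonempty sets $z\subseteq\{1,\dots,n\}$ of size at most $m/2$. Coflow $i$ has a flow on port $z$ if $i\in z$ and the smaller elements of $z$ have distinct colors. Each color then occurs at most twice on a port. Using one core for each color gives $\OPT\leq3n$.

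Call a coflow \emph{early} if the algorithm completes it before time $m/2$. The early coflows on a core have fewer than $m/2$ colors, because any $m/2$ coflows with distinct colors share a port. Let $n_k$ be the number of coflows on core $k$, and $n_{kc}$ the number of these with color $c$. The color of a coflow is independent of its assignment and of the past. So $n_{kc}-n_k/m$ is a sum of $n$ martingale differences bounded by one, and $\E|n_{kc}-n_k/m|\leq\sqrt n$. The expected number of early coflows is therefore at most $n/2+m^2\sqrt n=3n/4$. Hence the expected cost is at least $mn/8$.
\end{proof}

\section{Results and Discussion}\label{sec:results}
We now combine the upper and lower bounds.

\begin{thm}\label{thm:main}
The following statements about the optimal competitive ratio with immediate dispatch hold for both deterministic and randomized algorithms.
\begin{enumerate}
\item[(a)] For divisible coflows, in the worst case over networks with $N$ input ports, $N$ output ports and speed ratio at most $\Delta$, the ratio is $\Theta(\min\{\sqrt{\log N},\Delta+\log\log N\})$.
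\item[(b)] For divisible coflows, any fixed speeds and all sufficiently large $N$, the ratio is $\Theta(S/s_1)$, with absolute constants.
\item[(c)] For indivisible coflows, in the worst case over the cores, the ratio is $\Omega(\log N/\log\log N)$ and $O(\log N)$.
\end{enumerate}
\end{thm}
\begin{proof}
Every competitive ratio is at least one, so in the lower bounds we may assume that $N$ is large.

(a) The upper bound is Theorem~\ref{thm:div}. In Theorem~\ref{thm:two}, take the largest power of two $K\leq\min\{\Delta,\sqrt{(\log N)/5}\}$. This gives $\Omega(\min\{\Delta,\sqrt{\log N}\})$. With $m=b$ identical cores, Theorem~\ref{thm:any} needs only $2^{2^{O(b)}}$ ports, which gives $\Omega(\log\log N)$. The larger of these two bounds has the stated order.

(b) Theorem~\ref{thm:any} with $b=\lfloor S/s_1\rfloor$ gives the lower bound. For the upper bound, assign every flow to core~$1$. The coflows with $C_f^*\leq t$ have total size at most $St$ at each port. So $D_f=(S/s_1)C_f^*$ is a certificate, and Lemma~\ref{lem:transmit} applies.

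(c) This follows from Theorems~\ref{thm:indiv} and~\ref{thm:indivlower}.
\end{proof}

Table~\ref{tab:compare} compares part (a) with the offline results. Offline, differences in speed affect at most the constant factor. Under immediate dispatch, the worst-case ratio grows linearly with $\Delta$ throughout the range from $\log\log N$ to $\sqrt{\log N}$. By part (b), the best guarantee that depends on $m$ alone is $\Theta(m)$. In particular, the ratio $O(\log m/\log\log m)$ of~\cite{Chen22} cannot be attained with immediate dispatch.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Cores & Offline approximation & Immediate dispatch (this paper)\\
\hline
Identical & $6-2/m$~\cite{Chen22b} & $\Theta(\log\log N)$\\
Speed ratio at most $\Delta$ & $O(1)$~\cite{Chen26} & $\Theta(\min\{\sqrt{\log N},\Delta+\log\log N\})$\\
Ar``````latex
bitrary speeds & $O(1)$~\cite{Chen26} & $\Theta(\sqrt{\log N})$\\
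\hline
\end{tabular}
\caption{Ratios for divisible coflows with release times. The last column is the worst case over the number of cores and the permitted speeds.}
\label{tab:compare}
\end{table}

The loss for divisible coflows comes from having to choose cores on arrival. If an online algorithm may postpone this choice, the rounds of Lemma~\ref{lem:transmit} give a constant ratio, as follows.

In round $t$, consider the released coflows with $p_f\leq t$, and send each flow $e$ to the pool $M(d_e,t)$. In the linear program, replace the link constraints by a capacity of $4t\,s(P)$ for each port and pool $P$. By Lemma~\ref{lem:pool}, the set $\{f:C_f^*\leq t\}$ is feasible. After rounding, assign each selected unfinished flow to a core of its pool that minimizes the sum of its two link loads in this round. Averaging as in Lemma~\ref{lem:loads} bounds this sum by $16t$. Every link therefore receives load at most $17t$, and the round fits in $[34t,68t)$. The proof of Lemma~\ref{lem:transmit} then bounds the cost by $272\,\OPT$.

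\section{Concluding Remarks}\label{sec:conclusion}
This paper studied the total weighted completion time of coflows that must be dispatched to cores when they are released. For divisible coflows, the optimal competitive ratio is $\Theta(\min\{\sqrt{\log N},\Delta+\log\log N\})$ in the worst case over networks with speed ratio at most $\Delta$. Randomization does not improve its order.

The lower bounds use far more ports than cores, and the constants have not been optimized. Two questions remain open. One is the optimal ratio when both $m$ and $N$ are prescribed. The other is the gap of $\log\log N$ between the bounds for indivisible coflows.

\end{document}
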